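\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20truemm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}[1]{\,\mathrm{d}#1}
\newcommand{\phid}{\phi_{\mathrm{dbl}}}
\newcommand{\phib}{\phi_{\mathrm{best}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Optimal Convergence Speed of Real Doubling Quadrature for the Matrix Fractional Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

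\begin{document}
\maketitle

\begin{abstract}
Adaptive quadrature for the matrix fractional power $A^\alpha$ $(0<\alpha<1)$ doubles the number of abscissas at each step and keeps the old ones.
We determine how fast such a scheme can converge.
The formulas may be arbitrary real rational functions without poles on the positive axis.
The numerical range of $A$ lies in a given compact convex set $E$ that is symmetric about the real axis and disjoint from $(-\infty,0]$.
For $\alpha\ne1/2$, the supremum of the geometric convergence speeds is the reciprocal of the capacity of a condenser formed by the three cube roots of $E$, and it is approached with real shifts.
This speed is independent of $\alpha$ and strictly lower than that of best rational approximation, whereas no loss occurs for $\alpha=1/2$.
For Hermitian positive definite matrices with condition number at most $\kappa$, it is given in closed form by hypergeometric functions.
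It behaves like $2\pi^2/\log(729\kappa/16)$ for large $\kappa$, compared with $2\pi^2/\log(16\kappa)$ when no abscissa has to be reused.
\end{abstract}

\section{Introduction}
This paper concerns quadrature formulas for the principal power $A^\alpha=\exp(\alpha\log A)$, where $0<\alpha<1$ and $A$ has no eigenvalue in $(-\infty,0]$.
Discretizing
\begin{equation}\label{eq:int}
 A^\alpha=\frac{\sin(\alpha\pi)}{\pi}A\int_0^\infty t^{\alpha-1}(tI+A)^{-1}\dd{t}
\end{equation}
with $m$ abscissas gives a rational function of $A$ with $m$ poles, and each pole costs one shifted linear solve.
If the error decays like $\exp(-\phi m)$, we call $\phi$ the convergence speed.

Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang \cite{TSMKZ} applied the double exponential (DE) formula to this integral with two aims.
They wanted fast convergence for ill-conditioned matrices.
They also wanted an adaptive algorithm that keeps all previous solves when the number of abscissas is doubled, which Gauss--Jacobi quadrature in general does not allow.
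This raises the question of how far the two aims are compatible: what is the highest speed of a sequence of formulas that doubles its abscissas and discards none?

We answer this question for real formulas without poles on the positive axis.
The answer, Theorem \ref{thm:main}, covers matrices whose numerical range lies in a compact convex set that is symmetric about the real axis and avoids $(-\infty,0]$.
For Hermitian positive definite (HPD) matrices with spectrum in $[1/\kappa,1]$ and $\alpha\ne1/2$, the supremum of the speeds is
\begin{equation}\label{eq:closed}
 \phid=\frac{\sqrt3\,\pi}{2}\,
 \frac{{}_2F_1(\frac13,\frac23;1;1-z)}{{}_2F_1(\frac13,\frac23;1;z)},
 \qquad z=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
\end{equation}

Without the requirement of reuse, the optimal speed $\phib$ is given by a theorem of Gonchar \cite{Gonchar}; see \cite[Thm.\ 6.2.2]{ST}, and \cite{BBL} for explicit bounds.
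For the square root, this speed is compatible with doubling, because scaled Newton steps generate Zolotarev's best approximants \cite[Sect.\ V.5]{Braess}.
Zolotarev's approximants also arise from the trapezoidal rule \cite{HHT}.
For other exponents, trapezoidal rules can be nested, but the error bounds in \cite{AN,BP,TSMKZ} are slower than geometric as the tolerance tends to zero.
Nested poles of Leja--Bagby or equidistributed type \cite{Bagby,MR} come with the guaranteed speed $\phib/2$; see also \cite{DHS}.
Merging the poles of best approximants of degrees $1,2,4,\dots$ gives the same value.
This is an instance of the factor of two surveyed in \cite{Trefethen}.
We know of no earlier result giving a higher speed for doubling formulas with $\alpha\ne1/2$, or showing that $\phib$ is out of their reach.

The ratio $\phid/\phib$ turns out to lie between $3/4$ and $1$.
It tends to $3/4$ as $\kappa\to1$, which matches the count of free parameters in Kronrod--Patterson extensions \cite{Patterson}.
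It tends to $1$ as $\kappa\to\infty$, so for ill-conditioned matrices that count is too pessimistic.

Both halves of the proof compare a doubling step with the map that squares
\begin{equation}\label{eq:S}
 S=\frac{r-\lambda^\alpha}{r-\rme^{-2\pi\rmi\alpha}\lambda^\alpha},
\end{equation}
where $r$ is the approximant.
For $\alpha=1/2$, this map is Newton's step.
For other $\alpha$, it still keeps the poles, but its result is not real on the positive axis.
We show that this defect limits every real formula, and that it can be repaired at exactly the corresponding cost.
The placement of the new poles between the old ones resembles Laurie's averaged Gaussian rules \cite{Laurie}.
The ordering of three harmonic functions in Section 2 is borrowed from Nuttall's work on Hermite--Pad\'e approximation \cite{Nuttall}.

Section 2 states the theorem and introduces the potentials.
Section 3 proves the upper bound on the speed, and Section 4 constructs formulas that approach it.
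Section 5 derives \eqref{eq:closed} and compares the speeds, and Section 6 concludes.

\textbf{Notation:}
The set $E\subset\bbC\setminus(-\infty,0]$ is compact, convex, symmetric about $\bbR$, and not a single point.
The maximum norm on $E$ is $\|\cdot\|_E$.
We write $\bbR_\pm$ for the open half-axes, $\omega=\rme^{2\pi\rmi/3}$, and $d=1-\rme^{-2\pi\rmi\alpha}$.
The Riesz measure of a function $u$ on the Riemann sphere is $\D u=\Delta u/(2\pi)$.

\section{Doubling formulas}
A \emph{real formula} of size $m$ consists of a multiset $\calP$ of $m$ points of $(\bbC\cup\{\infty\})\setminus(E\cup\bbR_+)$, invariant under conjugation, and a rational function $r$ with real coefficients whose poles, counted with multiplicity, belong to $\calP$.
This includes all rules for \eqref{eq:int} with real weights of either sign, and it allows conjugate pairs of complex shifts.
The relative error is
\[
 \rho(\lambda)=r(\lambda)\lambda^{-\alpha}-1 .
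\]
If the numerical range of $A$ lies in $E$, then $\|r(A)A^{-\alpha}-I\|_2\le(1+\sqrt2)\|\rho\|_E$ by \cite{CP}, and the value $\|\rho\|_E$ is attained by a normal matrix.
It is therefore enough to study $\|\rho\|_E$.

A sequence of real formulas $(\calP_j,r_j)$ is a \emph{doubling sequence} if $\calP_j\subset\calP_{j+1}$ and $m_{j+1}/m_j\to2$.
Its speed is
\[
 \liminf_{j\to\infty}\frac1{m_j}\log\frac1{\|\rho_j\|_E},
\]
and $\phid$ denotes the supremum of these speeds.

Let $E_k=\omega^kE^{1/3}$ for $k=0,1,2$, with the principal cube root.
Let $H$ be continuous on the sphere, equal to $1$ on $E_0$ and to $0$ on $E_1\cup E_2$, and harmonic elsewhere.
The capacity of the condenser $(E_0,E_1\cup E_2)$ is
\[
 \calC=\frac1{2\pi}\iint|\nabla H|^2 .
\]

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $\alpha\ne1/2$. Then $\phid=1/\calC$.
Moreover, every number below $1/\calC$ is exceeded by the speed of a doubling sequence of the form $w_0+\sum_iw_i/(\lambda+t_i)$, with real weights and distinct shifts $t_i>0$.
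\end{theorem}

For a point $\lambda$ of the sphere, let $h_0(\lambda)\ge h_1(\lambda)\ge h_2(\lambda)$ be the values of $H$ at the three cube roots of $\lambda$, and put $h_{12}=h_1-h_2$.
These functions are continuous and invariant under conjugation.

\begin{lemma}\label{lem:h}
The functions $h_k$ have the following properties.
\begin{enumerate}
\item[(i)] For $0\le\arg\lambda\le\pi$, we have $h_k(\lambda)=H(\omega^{-k}\lambda^{1/3})$.
Further, $h_0+h_1+h_2=1$ everywhere, $h_0=h_1$ on $\bbR_-$, and $h_1=h_2$ on $E\cup\bbR_+$.
\item[(ii)] There are finite positive measures $\mu$ on $\bbR_-$, $\gamma$ on $\bbR_+\setminus E$, and $\tau,\sigma$ on $E$ such that
\[
 \D h_0=\mu-\tau,\qquad \D h_2=\sigma-\gamma,\qquad
 \D h_{12}=(\tau-2\sigma)+2\gamma-\mu .
\]
Both $\mu$ and $\tau$ have mass $\calC$, and $\tau\ge2\sigma$.
\item[(iii)] Each $h_k$ is locally a difference of continuous subharmonic functions.
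It is locally H\"older continuous with exponent $1/2$ in $\bbC\setminus\{0\}$ and has bounded variation on $\bbR_\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the maximum principle, $H(\bar\zeta)=H(\zeta)$ and $\sum_kH(\omega^k\zeta)=1$.
The difference $H(\zeta)-H(\omega^{-1}\zeta)=H(\zeta)-H(\omega\bar\zeta)$ vanishes on the boundary of the half-plane $-2\pi/3<\arg\zeta<\pi/3$.
It equals $1$ on $E_0$ and $0$ on $E_2$, and the half-plane misses $E_1$.
Hence it is nonnegative in the half-plane.
Using this at $\zeta=\lambda^{1/3}$ and at $\zeta=\omega^{-1}\lambda^{1/3}$ gives (i).

Off $E$, the maximum $h_0$ is subharmonic and the minimum $h_2$ is superharmonic, the points $0$ and $\infty$ being removable.
By (i) and symmetry,
\[
 h_0=H(\lambda^{1/3})\quad(|\arg\lambda|<\pi),\qquad
 h_2=H(\omega\lambda^{1/3})\quad(0<\arg\lambda<2\pi).
\]
The first identity gives $\D h_0=\mu-\tau$, where $\tau$ is the image of the charge of the condenser on $E_0$.
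Its mass is $\calC$, and $\D h_0$ has total mass zero.

For $|\arg\lambda|<\pi$, we have $h_{12}=|H(\omega\lambda^{1/3})-H(\omega^{-1}\lambda^{1/3})|$.
This is the modulus of a function that is harmonic off $E$ and zero on $E$, so it is subharmonic there.
Since $2h_2=1-h_0-h_{12}$, the first assertion of (iii) follows, and all the Riesz measures are finite.
The function $h_2$ vanishes on $E$.
It is therefore the Green potential, in the complement of $E$, of a measure $\gamma$ on $\bbR_+\setminus E$.
Thus $\D h_2=\sigma-\gamma$, where $\sigma\ge0$ is the balayage of $\gamma$ onto $E$.
The formula for $\D h_{12}$ follows, and its restriction to $E$ gives $\tau\ge2\sigma$.

Finally, Beurling's estimate for harmonic measure gives $|\nabla H|=O(\operatorname{dist}(\cdot,E_k)^{-1/2})$ near each continuum $E_k$, together with the H\"older bound.
For a real point, the distance to $E$ equals the distance to the interval $E\cap\bbR$.
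Since $H$ is smooth at $0$ and $\infty$, the variations are finite.
\end{proof}

By (iii), the total variation measure of $\D h_k$ has a bounded logarithmic potential in the chordal metric.
Fubini's theorem therefore gives the reciprocity formula
\begin{equation}\label{eq:recip}
 \int u\dd{(\D h)}=\int h\dd{(\D u)}
\end{equation}
whenever $h$ is a linear combination of the $h_k$ and $u$ is locally a difference of subharmonic functions on the sphere.

\section{Upper bound on the convergence speed}
This section proves $\phid\le1/\calC$.
Here $O(1)$ denotes a quantity bounded in terms of $E$ and $\alpha$ only.

\subsection{Riesz measures of reflected functions}\label{sec:riesz}
Let $G\not\equiv0$ be a rational expression in $\lambda$ and $\lambda^\alpha$ on the closed upper half-plane, and set $u(\lambda)=u(\bar\lambda)=\log|G(\lambda)|$.
Near $0$ and $\infty$, the function $G$ has a convergent expansion in real powers of $\lambda$.
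Hence $\D u$ is a finite measure.
It consists of the following parts:
\begin{itemize}
\item point masses equal to the order of $G$, at its zeros and poles, at the conjugates of the nonreal ones, and at $0$ and $\infty$;
\item densities $\pm\vartheta'/\pi$ on the two half-axes, where $\vartheta=\arg G$ is differentiated away from the zeros and poles.
\end{itemize}
The densities are additive over the factors of $G$.

If $G$ maps a half-axis into a line through the origin, the density on that half-axis vanishes.
If $G$ maps it into a closed half-plane bounded by such a line, then $\vartheta$ can be taken in an interval of length $\pi$.
Integrating by parts between consecutive zeros and poles gives, for $h=h_2$ or $h=h_{12}$,
\begin{equation}\label{eq:flux}
 \left|\frac1\pi\int h\,\vartheta'\right|\le\sum_\xi h(\xi)+O(1).
\end{equation}
The sum runs over the distinct zeros and poles on that half-axis, and Lemma \ref{lem:h}(iii) bounds the remainder.

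\subsection{An inequality for two consecutive formulas}
For a real formula $(\calP,r)$, define
\[
 Y=\sum_{\xi\in\calP}h_2(\xi)-\int\log^+|\rho|\dd{\gamma}.
\]

\begin{proposition}\label{prop:two}
Let $\alpha\ne1/2$, and let $(\calP,r)$ and $(\tilde\calP,\tilde r)$ be real formulas with $\calP\subset\tilde\calP$ and $|\calP|=m$.
Suppose that $\|\rho\|_E\le\epsilon\le1$ and $\|\tilde\rho\|_E\le\epsilon^2$.
Then
\begin{equation}\label{eq:two}
 \calC\log(1/\epsilon)\le m+\tilde Y-2Y+O(1),
 \qquad -O(1)\le Y\le m .
\end{equation}
\end{proposition}

\begin{proof}
First, we apply \eqref{eq:recip} to $\log|\rho|$ and $h_{12}$.
On $\bbR_+$, the function $\rho$ is real.
On the upper side of $\bbR_-$, its values lie on the line $-1+\rme^{-\rmi\pi\alpha}\bbR$, whose distance from the origin is $\sin(\alpha\pi)$.
The point masses contribute at least $-\sum_\calP h_{12}-O(1)$, and by \eqref{eq:flux} so does the density on $\bbR_-$.
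Thus
\[
 \int\log|\rho|\dd{\bigl((\tau-2\sigma)+2\gamma-\mu\bigr)}\ge-2\sum_\calP h_{12}-O(1).
\]
We have $|\rho|\le\epsilon$ on $E$ and $|\rho|\ge\sin(\alpha\pi)$ on $\bbR_-$.
Since $\tau\ge2\sigma$, it follows that
\begin{equation}\label{eq:first}
 \bigl(\calC-2\sigma(E)\bigr)\log(1/\epsilon)\le2\sum_\calP h_{12}+2\int\log|\rho|\dd{\gamma}+O(1).
\end{equation}

Next, on the closed upper half-plane, consider
\[
 G=\tilde\rho\,(2\rho+d)-\rho^2 .
\]
The function \eqref{eq:S} equals $\rho/(\rho+d)$, so $G$ is, up to the factor $d$, the numerator of $\tilde S-S^2$.
Because $\calP\subset\tilde\calP$, the order of a pole of $G$ is at most the sum of its multiplicities in $\calP$ and $\tilde\calP$.
At $0$ and $\infty$, it may exceed that sum by at most $2$.
This is the only place where the reuse of abscissas enters.

On $\bbR_-$, the function
\[
 \lambda^{2\alpha}G=2\tilde r\,(r-\re\lambda^\alpha)-r^2+|\lambda|^{2\alpha}
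\]
is real, so the density there vanishes.
On $\bbR_+$, we factor $G=(2\rho+d)B$ with $B=\tilde\rho-\rho^2/(2\rho+d)$.
As $\rho$ and $\tilde\rho$ are real there,
\begin{equation}\label{eq:im}
 \im(2\rho+d)=\im d,\qquad
 \im B=\frac{\rho^2\im d}{|2\rho+d|^2},\qquad
 \im G=\tilde\rho\,\im d .
\end{equation}
Here $\im d=\sin(2\alpha\pi)\ne0$.
In particular, $G\not\equiv0$, and \eqref{eq:flux} applies to both factors.
Neither factor has a pole on $\bbR_+$.
Each term of \eqref{eq:flux} that comes from a zero of $B$ is offset by the positive point mass of $\D\log|G|$ at that zero.
Hence \eqref{eq:recip} with $h_2$ gives
\[
 \int\log|G|\dd{(\sigma-\gamma)}\ge-\sum_\calP h_2-\sum_{\tilde\calP}h_2-O(1),
\]
where $|G|$ is extended by reflection.
Since $|G|\le5\epsilon^2$ on $E$, we obtain
\begin{equation}\label{eq:second}
 2\sigma(E)\log(1/\epsilon)\le\sum_\calP h_2+\sum_{\tilde\calP}h_2-\int\log|G|\dd{\gamma}+O(1).
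\end{equation}

By \eqref{eq:im} and $|d|\le2$, on $\bbR_+$ we have both $|G|\ge|\im d|\,|\tilde\rho|$ and $|G|\ge\frac14|\im d|\min\{1,\rho^2\}$.
Using the former when $|\tilde\rho|\ge1$ and the latter otherwise, we find
\[
 2\log|\rho|-\log|G|\le2\log^+|\rho|-\log^+|\tilde\rho|+O(1).
\]
Adding \eqref{eq:first} and \eqref{eq:second} now yields
\[
 \calC\log(1/\epsilon)\le\sum_\calP(2h_{12}+3h_2)+\tilde Y-2Y+O(1).
\]
The first assertion follows because $2h_{12}+3h_2=2h_1+h_2\le h_0+h_1+h_2=1$.

Clearly $Y\le m$.
For the lower bound, apply \eqref{eq:recip} to $h_2$ and $\log^+|r|$, whose Riesz measure is at least $-\sum_{\calP}\delta_\xi$.
Since $r=O(1)$ on $E$, we get $\int\log^+|r|\dd{\gamma}\le\sum_\calP h_2+O(1)$.
The same bound holds with $\rho$ in place of $r$, because $\log\lambda$ is $\gamma$-integrable.
\end{proof}

\subsection{Passage to doubling sequences}
Suppose that a doubling sequence has speed greater than some $\phi>1/\calC$.
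For large $j$, Proposition \ref{prop:two} applies to the levels $j$ and $j+1$ with $\epsilon=\exp(-\phi m_j)$.
The numbers $Y_j/m_j$ are bounded.
Dividing \eqref{eq:two} by $m_j$ and using $m_{j+1}/m_j\to2$ gives
\[
 2\left(\frac{Y_{j+1}}{m_{j+1}}-\frac{Y_j}{m_j}\right)\ge\calC\phi-1-o(1).
\]
Hence $Y_j/m_j\to\infty$, a contradiction.
Therefore $\phid\le1/\calC$.

\section{Construction of doubling sequences}
We first construct approximants with nested poles that are meromorphic in a large annulus, and then convert them into rational functions.

\subsection{Choice of the parameters}
Write $\lambda=\rme^s$ with $s=x+\rmi y$, and let $K=\log E$.
We regard functions of $\lambda$ also as functions of $s$, and $\lambda^\alpha$ means $\rme^{\alpha s}$.
Fix a large $X$ with $K\subset\{|x|\le X/2\}$, and fix $\delta\in(0,1)$.
Constants in this section may depend on $E$, $\alpha$, $X$, and $\delta$.

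The domain $\Omega=\{0<y<\pi\}\setminus K$ is simply connected.
Let $\varpi$ be the bounded harmonic function in $\Omega$ with boundary values $0$ on $y=\pi$ and $1$ on the rest of the boundary.
Define
\[
 g=h_0-h_1+\delta\varpi\quad\text{in }\Omega,\qquad
 \chi=\tfrac12(3h_0-1)+\delta\quad\text{on the sphere}.
\]
Then $\chi\ge\delta$ everywhere, $\chi>1$ on $E$, and $\D(2\chi)\le3\mu$.
Moreover, $\chi-g=h_{12}/2+\delta(1-\varpi)$.
Lemma \ref{lem:h} and Beurling's estimate for $\varpi$ therefore give, in bounded parts of $\Omega$,
\begin{equation}\label{eq:chig}
 0\le\chi-g=O\bigl(\operatorname{dist}(s,K\cup\bbR)^{1/2}\bigr).
\end{equation}

The function $g$ is positive and harmonic in $\Omega$ and vanishes on $y=\pi$.
Thus $g=\re\Phi$ for a holomorphic function $\Phi$, which extends across that line by reflection.
Near $\bbR_-$, the function $h_0-(h_0-h_1)/2$ is harmonic.
Hence, if $\mu'(x)$ is the density of $\mu$ with respect to $x$,
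\begin{equation}\label{eq:Phi}
 \Phi'(x+\rmi\pi)=\rmi\bigl(2\pi\mu'(x)+\delta\,|\partial_y\varpi(x+\rmi\pi)|\bigr).
\end{equation}
The last term is nonzero by Hopf's lemma.

For $t>0$, let $\calA_t$ be the annulus $|x|<X+t$ in the $\lambda$-plane, and put
\[
 \Omega_t=\Omega\cap\{|x|<X+t\},\qquad
 \calN_t=\{|x|<X+t,\ |y-\pi|<t\}.
\]
Choose $\eta\in(0,1)$ so small that the closure of $\calN_\eta$ misses $K$, and that on this closure $\Phi$ is holomorphic with $|\re\Phi|\le\delta/4$ and $\im\Phi'>0$.
Then choose $\theta\in(0,\delta/8]$ such that
\begin{equation}\label{eq:theta}
\begin{gathered}
 \im\Phi'\ge2\theta\ \text{ in }\calN_\eta,\qquad
 g\ge2\theta\ \text{ in }\Omega_\eta\cap\{y\le\pi-\eta/4\},\\
 |\Phi'(x+\rmi\pi)|\ge2\pi\mu'(x)+\theta\quad(|x|<X+\eta).
\end{gathered}
\end{equation}
We write $\|\Psi\|_t=\sup_{\calN_t}(|\Psi|+|\Psi'|)$.
A function $S$ holomorphic in $\Omega_t\cup\calN_t$ is said to be of \emph{class $(N,t,L)$ with phase $\Psi$} if
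\[
 |S|\le\rme^{L-Ng}\ \text{ in }\Omega_t,\qquad S=\rme^{-N\Psi}\ \text{ in }\calN_t,
\]
where $\Psi$ is holomorphic and is purely imaginary on $y=\pi$.

\subsection{The doubling step}
\begin{lemma}\label{lem:step}
There are constants $M$ and $N_*$ with the following property.
Let $S$ be of class $(N,t,L)$ with phase $\Psi$, where
\[
 N\ge N_*,\qquad \eta/2\le t\le\eta,\qquad 0\le L\le\theta N,\qquad \|\Psi-\Phi\|_t\le\theta .
\]
Put $t'=t-N^{-1/2}$ and $L'=2L+M\log N$.
Then there is a function $R$, meromorphic in $\calA_{t'}$ and real on the real axis, such that:
\begin{enumerate}
\item[(i)] $\tilde S=(R-\lambda^\alpha)/(R-\rme^{-2\pi\rmi\alpha}\lambda^\alpha)$ is of class $(2N,t',L')$, and its phase satisfies $\|\tilde\Psi-\Psi\|_{t'}\le\rme^{-\delta N/4}$.
\item[(ii)] The poles of $R$ are simple and negative.
They correspond to the points of $\calN_{t'}$ where $\tilde S=1$, and these include all points of $\calN_{t'}$ where $S=1$.
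\item[(iii)] $\|R-\lambda^\alpha\|_E\le\rme^{L'-2N}$.
For $|x|\le X$, we have $|R|\le N^M$ at distance at least $2N^{-2}$ from the poles.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $a\lesssim b$ if $a\le N^cb$ for a constant $c$.

\emph{Step 1: squaring.}
Since $\im\Psi'\ge\theta$, we have $|\re\Psi|\ge\theta|y-\pi|$ in $\calN_t$.
In $\Omega_t\setminus\calN_t$, we have $|S|\le\rme^{-\theta N}$.
Hence the solutions of $S=\pm1$ are simple, lie on $y=\pi$, and have spacing of exact order $1/N$.
Let $\calZ_\pm\subset\bbR_-$ be the corresponding sets of values of $\lambda$.
By \emph{the discs} we mean the open discs of radius $N^{-2}$ about these points.
Outside the discs and for $|x|<X+t-1/N$,
\[
 \max\{1,|S|^2\}\lesssim|1-S^2| .
\]
Indeed, this follows from the modulus of $S$ if $|y-\pi|\ge N^{-3}$, and from its argument otherwise.

Put $f_0=\lambda^\alpha$ and $f_1=\rme^{-2\pi\rmi\alpha}\lambda^\alpha$, and define
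\[
 \hat R=\frac{f_0-f_1S^2}{1-S^2}=f_0+\frac{df_0S^2}{1-S^2}.
\]
On $y=\pi$, we have $|S|=1$ and $f_1=\bar f_0$, so $\hat R$ is real.
By reflection, $\hat R$ is meromorphic in $\calA_t\setminus(E\cup\bbR_+)$.
Its poles are the points of $\calZ_\pm$; they are simple, with residues of exact order $1/N$.

In the strip $|y|\le\pi$, take a smooth cutoff function $0\le\beta\le1$ that is even in $y$.
We require that $\beta=0$ within distance $N^{-2}$ of $K\cup\bbR$, that $\beta=1$ beyond distance $2N^{-2}$, and that $|\nabla\beta|=O(N^2)$.
On $\calA_t$, set
\[
 R^\sharp=f_0+\beta(\hat R-f_0),\qquad b=(\hat R-f_0)\,\bar\partial\beta,
\]
where $\bar\partial=\partial/\partial\bar\lambda$.
Then $\bar\partial R^\sharp=b$ away from the poles.
By \eqref{eq:chig}, $N(\chi-g)$ is bounded on the support of $b$.
Consequently,
\begin{equation}\label{eq:b}
 |b|\lesssim\rme^{2L-2N\chi}.
\end{equation}

\emph{Step 2: a weighted $\bar\partial$-problem.}
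The old poles must stay fixed, whereas the new ones may move.
Accordingly, let
\[
 \Pi(\lambda)=\prod_{\xi\in\calZ_+}(\lambda-\xi)\prod_{\xi\in\calZ_-}(\lambda-\xi)^2,\qquad
 V(\lambda)=\frac{3N}{2\pi}\int_{|x|<X+t}\log|\lambda+\rme^x|\,|\Psi'(x+\rmi\pi)|\dd{x}.
\]
The counting function of the zeros of $\Pi$ differs by a bounded amount from the distribution function of the measure that defines $V$.
The kernel $\max\{\log|\lambda+\rme^x|,-2\log N\}$ has size and variation $O(\log N)$ in $x$.
Integration by parts therefore gives $\log|\Pi|=V+O(\log N)$ in $\calA_t$ outside the discs.

By \eqref{eq:theta}, $|\Psi'(x+\rmi\pi)|\ge2\pi\mu'(x)$.
Since $\D(2\chi)\le3\mu$, the function $\varphi=V-2N\chi$ is subharmonic in $\calA_t$.
Its oscillation on any disc of radius $N^{-2}$ is bounded.
We use H\"ormander's theorem \cite[Thm.\ 4.4.2]{Hormander}: if $\varphi$ is subharmonic in a plane domain, then $\bar\partial v=a$ has a solution with
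\[
 \iint|v|^2\rme^{-2\varphi}(1+|\lambda|^2)^{-2}\le\iint|a|^2\rme^{-2\varphi},
\]
provided that the right side is finite.

Let $\calZ=\calZ_-\cap\calA_{t-2/N}$.
We apply the theorem to $a=\Pi b$ and to $a=\Pi b/(\lambda-\xi)$ for each $\xi\in\calZ$.
In all cases, $|a|\lesssim\rme^{2L+\varphi}$ by \eqref{eq:b}.
The Cauchy--Pompeiu formula on discs of radius $N^{-2}$ then gives $|v|\lesssim\rme^{2L+\varphi}$ in $\calA_{t-1/N}$.
By averaging, we may assume that $v(\bar\lambda)=\overline{v(\lambda)}$.
Dividing by $\Pi$, we obtain functions $w_0$ and $w_\xi$ with $\bar\partial w_0=b$ and $\bar\partial w_\xi=b/(\lambda-\xi)$ away from $\calZ_\pm$.
They have at most simple poles on $\calZ_+$ and at most double poles on $\calZ_-$.
In $\calA_{t-1/N}$ outside the discs, they satisfy
\begin{equation}\label{eq:w}
 |w_0|,\ |w_\xi|\lesssim\rme^{2L-2N\chi}\le\rme^{-7\delta N/4}.
\end{equation}

\emph{Step 3: moving the new poles.}
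For real numbers $c_\xi$, put
\[
 \Lambda=1+\sum_{\xi\in\calZ}\frac{c_\xi}{\lambda-\xi},\qquad
 w=w_0+\sum_{\xi\in\calZ}c_\xi w_\xi .
\]
Then $\Lambda R^\sharp-w$ is meromorphic in $\calA_t$.
It has no double pole at $\xi\in\calZ$ precisely when $c_\xi\operatorname{res}_\xi\hat R$ equals the coefficient of $(\lambda-\xi)^{-2}$ in $w$.
These conditions form a real linear system $c=c^0+Tc$ of dimension $O(N)$.
By \eqref{eq:w} and Cauchy's estimate, all entries of $c^0$ and $T$ have modulus $\lesssim\rme^{-7\delta N/4}$.
For large $N$, the system therefore has a solution obeying the same bound.

With this solution, define
\[
 R=R^\sharp-\frac w\Lambda=\frac{\Lambda R^\sharp-w}{\Lambda}.
\]
Outside the discs about $\calZ$, we have $\Lambda=1+O(\rme^{-\delta N})$.
Hence, in $\calA_{t-1/N}$ outside all the discs, $R$ has no poles and
\begin{equation}\label{eq:R}
 |R-R^\sharp|\lesssim\rme^{2L-2N\chi}\le\rme^{-7\delta N/4}.
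\end{equation}
Each disc with center in $\calA_{t-2/N}$ contains at most one pole of $R$, counted with multiplicity.
For a center in $\calZ_+$, the only possible pole is the center itself.
For a center $\xi\in\calZ$, it is the zero of $(\lambda-\xi)\Lambda$, which is unique by Rouch\'e's theorem.

\emph{Step 4: verification.}
In $\calN_t$, we have $R^\sharp=\hat R$ and $|\re\Psi|\le3\delta/8$.
Also,
\[
 \hat R-f_0=\frac{df_0S^2}{1-S^2},\qquad \hat R-f_1=\frac{df_0}{1-S^2}.
\]
Both moduli are thus at least a constant times $\rme^{-3\delta N/4}$.
By \eqref{eq:R}, in $\calN_{t-1/N}$ outside the discs,
\[
 \frac{R-f_k}{\hat R-f_k}=1+O(\rme^{-\delta N/2})\qquad(k=0,1).
\]
So $R-f_k$, like $\hat R-f_k$, has winding number $-1$ around each disc with center in $\calA_{t-2/N}$.
It follows that $R$ has exactly one pole in the disc, and that $R-f_k$ has no zero there.
By symmetry, the pole is real.
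This proves (ii).

It also follows that $\tilde S/S^2$ is holomorphic in these discs.
By the maximum principle, it equals $1+O(\rme^{-\delta N/2})$ throughout $\calN_{t-3/N}$.
Set $\tilde\Psi=\Psi-(2N)^{-1}\log(\tilde S/S^2)$.
This function is purely imaginary on $y=\pi$ because $R$ is real there, and Cauchy's estimate gives the bound on $\tilde\Psi-\Psi$.

The inequality $|\tilde S|\le\rme^{L'-2Ng}$ in $\Omega_{t'}\cap\calN_{t'}$ follows from $|\tilde S|\le2|S|^2$.
In the rest of $\Omega_{t'}$, \eqref{eq:R} and $\chi\ge g$ give $|R-f_0|\lesssim\rme^{2L-2Ng}\le\rme^{-2\theta N}$.
There $R-f_1$ stays away from zero, and the same inequality holds.
This proves (i).
Finally, (iii) follows from \eqref{eq:R}, because $R^\sharp=f_0$ and $\chi>1$ on $E$, and $|R^\sharp|\lesssim1$ outside the discs.
\end{proof}

\subsection{Iteration and conversion to rational functions}
Let $N_j=2^jN_0$.
Start from $S_0=\rme^{-N_0\Phi}$, which is of class $(N_0,\eta,0)$, and apply Lemma \ref{lem:step} repeatedly.
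The total changes in $t$, in $L/N$, and in the phase are bounded by
\[
 \sum_jN_j^{-1/2},\qquad \sum_j\frac{M\log N_j}{2N_j},\qquad \sum_j\rme^{-\delta N_j/4},
\]
respectively.
Given $0<\varepsilon\le\min\{\theta,\eta/2\}$, choose $N_0\ge N_*$ so that all three sums are at most $\varepsilon$.
The hypotheses of the lemma then hold at every step.
We obtain functions $R_1,R_2,\dots$, meromorphic in $\calA_{\eta/2}$, with nested negative poles and
\[
 \|R_j-\lambda^\alpha\|_E\le\rme^{-(1-\varepsilon)N_j}.
\]

Let $\calP_j^0$ be the set of poles of $R_j$ with $|x|\le X$.
The phases $\Psi_j$ converge together with their derivatives.
By Lemma \ref{lem:step}(ii) and \eqref{eq:Phi},
\begin{equation}\label{eq:count}
 \lim_{j\to\infty}\frac{|\calP_j^0|}{N_j}
 =\lim_{j\to\infty}\frac1{2\pi}\int_{-X}^X|\Psi_j'(x+\rmi\pi)|\dd{x}
 \le\calC+c_X\delta+X\varepsilon,
\end{equation}
where $c_X$ depends only on $E$ and $X$.

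Subtract from $R_j$ its principal parts at $\calP_j^0$, and call the remainder $T_j$.
It is holomorphic for $|x|\le X$.
By Lemma \ref{lem:step}(iii), the residues of $R_j$ are bounded by a fixed power of $N_j$.
So is $R_j$ on two suitable circles with $X-1<\pm x<X$.
By the maximum principle, $T_j$ is bounded by a fixed power of $N_j$ for $|x|\le X-1$.

On $E$, write $T_j$ as the sum of its Cauchy integrals over $|\zeta|=\rme^{1-X}$ and $|\zeta|=\rme^{X-1}$.
Fix distinct points $a_1,a_2,\ldots\in(-\rme^{-X},0)$, and put $n_j=\lceil4N_j/X\rceil$ and $q(\lambda)=\prod_{i\le n_j}(\lambda-a_i)$.
In the inner integral, replace the kernel $1/(\lambda-\zeta)$ by
\[
 \frac1{\lambda-\zeta}\left(1-\frac{q(\zeta)}{q(\lambda)}\right).
\]
The result is a real rational function with at most simple poles at $a_1,\dots,a_{n_j}$.
For $\lambda\in E$ and large $X$,
\[
 \left|\frac{q(\zeta)}{q(\lambda)}\right|\le\left(\frac{2\rme^{1-X}}{\rme^{-X/2}-\rme^{-X}}\right)^{n_j}\le\rme^{-n_jX/4}\le\rme^{-N_j}.
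\]
After the substitution $\lambda\mapsto1/\lambda$, the outer integral is, up to an additive constant, of the same kind.
It is approximated with the poles $1/a_1,\dots,1/a_{n_j}$.

Restoring the principal parts gives $r_j=w_0+\sum_iw_i/(\lambda+t_i)$ with real weights and nested sets of $m_j=|\calP_j^0|+2n_j$ distinct positive shifts.
The error on $E$ is $O(\rme^{-(1-\varepsilon)N_j})$.
By \eqref{eq:count}, $m_j/N_j$ has a positive limit, so this is a doubling sequence.
Its speed is at least
\[
 \frac{1-\varepsilon}{\calC+8/X+c_X\delta+X\varepsilon}.
\]
Taking first $X$ large, then $\delta$ small, and then $\varepsilon$ small brings this as close to $1/\calC$ as we wish.
This completes the proof of Theorem \ref{thm:main}.

\section{Evaluation of the convergence speed}
\subsection{A closed form for HPD matrices}
Let $F(z)={}_2F_1(1/3,2/3;1;z)$.
The computation below rests on the known connection between this function and conformal maps onto parallelograms; see \cite{AQVV}.

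\begin{proposition}\label{prop:closed}
Let $E\subset\bbR_+$ be an interval whose endpoints have ratio $\kappa>1$, and let $z$ be as in \eqref{eq:closed}.
Then
\[
 \calC=\frac2{\sqrt3\,\pi}\,\frac{F(z)}{F(1-z)}.
\]
\end{proposition}

\begin{proof}
By scaling, take $E=[\kappa^{-1/2},\kappa^{1/2}]$.
Let $J(\xi)=(\xi+1/\xi)/2$, and define $p\in(0,1)$ by $J(p)=z^{-1/2}$.
The function
\[
 \lambda=\frac{J(p)-J(\xi)}{J(p)+J(\xi)}
\]
maps the upper half of the unit disc onto the upper half-plane.
The semicircle goes to $E$, and $(-p,p)$ goes to $\bbR_-$.

A real M\"obius transformation sends $-p,p,1/p,-1/p$ to $0,z,1,\infty$.
Compose it with the Schwarz--Christoffel integral $\int v^{-1/3}(z-v)^{-2/3}(1-v)^{-1/3}\dd{v}$.
After a similarity, we get a conformal map $W$ of the upper half-plane onto a parallelogram, and the four points go to
\[
 \nu\rme^{\rmi\pi/3},\qquad 0,\qquad 1,\qquad 1+\nu\rme^{\rmi\pi/3}.
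\]
By Euler's integral, the sides corresponding to $(0,z)$ and $(z,1)$ have the length ratio $\nu=F(z)/F(1-z)$.

The complex harmonic function $u(\xi)=1+W(\xi)-W(1/\bar\xi)$ equals $1$ on the semicircle and $0$ at $\pm p$.
For real $\xi$ with $p<|\xi|<1$, the points $W(\xi)$ and $W(1/\xi)$ lie on the same horizontal side.
There $u$ is real, and the normal derivative of $\re u$ vanishes.
For $|\xi|<p$, the two points lie on opposite slanted sides, and the same two statements hold for $\rme^{-\rmi\pi/3}u$.

Regard $u$ as a function of $\zeta=\lambda^{1/3}$.
By reflection, it extends harmonically to the complement of $E_0\cup E_1\cup E_2$, with $u(\bar\zeta)=\overline{u(\zeta)}$ and $u(\omega\zeta)=\omega u(\zeta)$.
Thus $u=\omega^k$ on $E_k$, and $H=(1+2\re u)/3$.
On the semicircle, the harmonic conjugate of $\re u$ is $2\im W$, which changes by $\sqrt3\,\nu$ in modulus from one end to the other.
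Counting the flux through both sides of $E_0$, we obtain $2\pi\calC=2\cdot\frac23\cdot\sqrt3\,\nu$.
\end{proof}

Together with Theorem \ref{thm:main}, this proves \eqref{eq:closed}.

\subsection{Comparison with best rational approximation}
Let $\calC_0$ be the capacity of the condenser $(E,[-\infty,0])$, normalized like $\calC$.
Gonchar's theorem for Markov functions \cite{Gonchar,ST} shows that the best rational approximants of $\lambda^\alpha$ on $E$ have the speed $\phib=2/\calC_0$.
This speed is attained by rules for \eqref{eq:int} with positive weights.

\begin{proposition}
For $\alpha\ne1/2$, we have $\frac34\phib\le\phid<\phib$.
For $\alpha=1/2$, we have $\phid=\phib$.
\end{proposition}

\begin{proof}
Let $u$ equal $1$ on $E$ and $0$ on $[-\infty,0]$, and be harmonic elsewhere.
Then $\D u=\mu_0-\tau_0$, where $\mu_0$ on $\bbR_-$ and $\tau_0$ on $E$ are positive measures of mass $\calC_0$.
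Formula \eqref{eq:recip} with $h=h_0$ gives $\calC=\int(1-h_0)\dd{\mu_0}$.
On $\bbR_-$, we have $1-h_0=(1+h_2)/2$ and $0<h_2\le1/3$.
Hence $\calC_0/2<\calC\le2\calC_0/3$, which is the first assertion.

For $\alpha=1/2$, start from an $m$-point rule with positive weights and error $\exp(-(\phib-o(1))m)$, and iterate $r\mapsto(r+\lambda/r)/2$.
Each step keeps the poles, preserves positivity on $\bbR_+$, and squares \eqref{eq:S}.
Initially, \eqref{eq:S} has some degree $n\le2m+1$ in $\sqrt\lambda$.
The $j$th iterate therefore has $2^{j-1}n+O(1)$ poles.
The speed of this doubling sequence tends to $\phib$ as $m\to\infty$.
\end{proof}

For an interval, $\phib=2\pi\mathrm K(k)/\mathrm K(\sqrt{1-k^2})$, where $k=\kappa^{-1/2}$ and $\mathrm K$ is the complete elliptic integral of the first kind.
The classical expansion $F(z)=\frac{\sqrt3}{2\pi}\log\frac{27}{1-z}+o(1)$ as $z\to1$ gives, for $\alpha\ne1/2$ and $\kappa\to\infty$,
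\[
 \phid=\frac{2\pi^2}{\log(729\kappa/16)+o(1)},\qquad
 \phib=\frac{2\pi^2}{\log(16\kappa)+o(1)}.
\]
These approximations give $\phid/\phib\approx0.92$ for $\kappa=10^4$ and $0.95$ for $\kappa=10^8$.
As $\kappa\to1$, we have $\phid\sim\frac34\log(1/z)$ and $\phib\sim\log(1/z)$, so the constant $3/4$ is sharp.

\begin{remark}
The exponent enters \eqref{eq:two} only through the term $O(1)$, which contains $\log(1/|\sin(2\alpha\pi)|)$.
For $\alpha$ close to $1/2$, the inequality therefore becomes restrictive only at high accuracy.
This is consistent with the jump of $\phid$ at $\alpha=1/2$.
\end{remark}

\section{Conclusion}
We determined the optimal convergence speed of doubling quadrature for $A^\alpha$ among real formulas without poles on the positive axis, when the numerical range lies in a symmetric compact convex set avoiding $(-\infty,0]$.
Reusing all abscissas is free for the square root.
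For every other exponent in $(0,1)$, it lowers the speed by a positive fraction that is at most one quarter.
For HPD matrices, this fraction tends to zero as the condition number grows.

The result is asymptotic and assumes exact arithmetic.
The construction proves existence; we have not shown that the supremum is attained, or that all weights can be positive.
A stable algorithm for computing the shifts and weights, other growth factors, and formulas with complex coefficients remain to be studied.

\begin{thebibliography}{99}
\bibitem{AN} L. Aceto and P. Novati, Exponentially convergent trapezoidal rules to approximate fractional powers of operators, arXiv:2107.05860.
\bibitem{AQVV} G. D. Anderson, S.-L. Qiu, M. K. Vamanamurthy, and M. Vuorinen, Generalized elliptic integrals and modular equations, Pacific J. Math., 192 (2000).
\bibitem{Bagby} T. Bagby, On interpolation by rational functions, Duke Math. J., 36 (1969).
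\bibitem{BBL} B. Beckermann, J. Bisch, and R. Luce, On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices, arXiv:2106.05098.
\bibitem{BP} A. Bonito and J. E. Pasciak, Numerical approximation of fractional powers of elliptic operators, Math. Comp., 84 (2015).
\bibitem{Braess} D. Braess, Nonlinear Approximation Theory, Springer, 1986.
\bibitem{CP} M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl., 38 (2017).
\bibitem{DHS} T. Danczul, C. Hofreither, and J. Sch\"oberl, A unified rational Krylov method for elliptic and parabolic fractional diffusion problems, arXiv:2103.13068.
\bibitem{Gonchar} A. A. Gonchar, On the speed of rational approximation of some analytic functions, Math. USSR-Sb., 34 (1978).
\bibitem{HHT} N. Hale, N. J. Higham, and L. N. Trefethen, Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals, SIAM J. Numer. Anal., 46 (2008).
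\bibitem{Hormander} L. H\"ormander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.
\bibitem{Laurie} D. P. Laurie, Anti-Gaussian quadrature formulas, Math. Comp., 65 (1996).
\bibitem{MR} S. Massei and L. Robol, Rational Krylov for Stieltjes matrix functions: convergence and pole selection, BIT, 61 (2021).
\bibitem{Nuttall} J. Nuttall, Asymptotics of diagonal Hermite--Pad\'e polynomials, J. Approx. Theory, 42 (1984).
\bibitem{Patterson} T. N. L. Patterson, The optimum addition of points to quadrature formulae, Math. Comp., 22 (1968).
\bibitem{ST} H. Stahl and V. Totik, General Orthogonal Polynomials, Cambridge University Press, 1992.
\bibitem{TSMKZ} F. Tatsuoka, T. Sogabe, Y. Miyatake, T. Kemmochi, and S.-L. Zhang, Computing the matrix fractional power with the double exponential formula, arXiv:2012.01667.
\bibitem{Trefethen} L. N. Trefethen, The factor of 2 in rational approximation, arXiv:2612.10706.
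\end{thebibliography}
\end{document}
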